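# The Logarithmic Factor of the Constrained Level Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Constrained Level Method, with exact or inexact data, solves a convex programming problem in $O(V^2\ln V)$ iterations. Here $V$ is the Lipschitz constant times the diameter, divided by the tolerance. We show that the logarithm is necessary when the dimension is unrestricted. For every admissible setting of the parameters, we construct a linear program on which the method makes at least $cV^2\ln V$ iterations, with an absolute constant $c>0$.

For fixed parameters, a starting accuracy at most $V$ times the tolerance, and problems with a Lagrange multiplier bounded by $Y\ge4$, the worst case has the exact order $V^2\ln\min(Y,V)$.

The loss comes from keeping the dual variable well inside its interval. If the smallest nearly optimal dual variable is used instead, and old function estimates are not revised, then $O(V^2)$ iterations suffice for such starting accuracies.

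## 1 Introduction

We consider the problem

$$\min f(\boldsymbol x)\quad\text{such that}\quad \boldsymbol x\in X,\ \ g(\boldsymbol x)\le 0, \tag{1}$$

where $X\subset\mathbb R^n$ is a convex polyhedron of diameter at most $D$, and $f,g:X\to\mathbb R$ are convex and $\Lambda$-Lipschitz. The function $g\ge0$ measures the largest constraint violation. The problem is assumed consistent, with optimum $F$. We look for a point whose error $\varepsilon(\boldsymbol x)=\max(f(\boldsymbol x)-F,\,g(\boldsymbol x))$ is at most $\epsilon$.

We call $Y\ge 0$ a *multiplier bound* if $f+Yg\ge F$ on $X$. The value $Y=\infty$ means that nothing is assumed. Throughout, we write

$$V=\frac{\Lambda D}{\epsilon},\qquad M=\min(Y,V).$$

The Level Method of Lemaréchal, Nemirovskii, and Nesterov (1995) minimizes over $X$ in $O(V^2)$ iterations. For their Constrained Level Method they proved the larger estimate $O(V^2\ln V)$. Fábián (2000) adapted both methods to oracles of adjustable accuracy, and his Theorems 11 and 14 carry the same logarithm. It arises because the iteration count is restarted whenever the dual variable changes. The method itself keeps its iterate and all its cuts at such a change, so one may suspect that the logarithm is only a weakness of the proof.

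We show that the method really loses this factor. No tuning of its parameters helps, even if the tuning depends on $\epsilon$. A different choice of the dual variable does remove the factor. All worst-case statements are taken over all dimensions; our examples have $n=O(V^2\ln M)$.

Section 2 contains the example and the lower bounds (Theorems 4 and 6). Section 3 contains a matching upper bound (Theorem 8) and the modified method (Theorem 10).

## 2 A Lower Bound for Constrained Minimization

Let us first recall what is known. In high dimension, every deterministic first-order method needs $\Omega(V^2)$ oracle calls, even without constraints (Nemirovsky and Yudin (1983)). For problem (1), this order is attained by subgradient schemes that switch between $f$ and $g$; see Polyak (1967) and Bayandina et al. (2018). A larger lower bound must therefore come from the way a particular method selects its iterates. We know of no earlier bound above $\Omega(V^2)$ for the Constrained Level Method.

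The method was applied to two-stage stochastic programs by Fábián and Szőke (2007). Fábián (2012) combined it with the on-demand accuracy oracles of de Oliveira and Sagastizábal (2014). Other constrained level schemes are due to van Ackooij and de Oliveira (2014), and to Deng, Lan, and Lin (2026). The secant scheme of the latter authors has, in the nonsmooth case, an estimate of order $\epsilon^{-2}\min\{(1+Y)\ln(2+Y),\,\ln(1/\epsilon)\}$. Our lower bounds do not concern these other schemes.

Section 2.1 recalls the method in the form given by Fábián (2000). Section 2.2 presents the example, and Section 2.3 extends it to inexact data.

### 2.1 Description of the Method

Given a point $\boldsymbol x_j$ and an accuracy $\delta_j\ge0$, the oracle returns affine $\Lambda$-Lipschitz functions $l_j,z_j$. They satisfy $l_j\le f$ and $z_j\le g$ on $X$, with errors at most $\delta_j$ at $\boldsymbol x_j$. After $i$ calls we have the models and the lower bound

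$$f_i=\max_{j\le i}l_j,\qquad g_i=\Big[\max_{j\le i}z_j\Big]_+,\qquad F_i=\min\{f_i(\boldsymbol x)\mid \boldsymbol x\in X,\ g_i(\boldsymbol x)\le0\}.$$

Clearly $F_1\le F_2\le\dots\le F$. Fábián estimates the function values at $\boldsymbol x_j$ from above by

$$a_{ij}=f_i(\boldsymbol x_j)+\delta_j,\qquad b_{ij}=g_i(\boldsymbol x_j)+\delta_j\qquad(j\le i).$$

We call these the *updated* estimates. We also consider the *frozen* estimates $a_{ij}=f_j(\boldsymbol x_j)+\delta_j$ and $b_{ij}=g_j(\boldsymbol x_j)+\delta_j$. The two kinds coincide for exact data, and both satisfy

$$f(\boldsymbol x_j)\le a_{ij}\le f(\boldsymbol x_j)+\delta_j,\qquad \max(g(\boldsymbol x_j),\delta_j)\le b_{ij}\le g(\boldsymbol x_j)+\delta_j. \tag{2}$$

Define

$$h_i(\alpha)=\min_{j\le i}\ \big\{\alpha(a_{ij}-F_i)+(1-\alpha)b_{ij}\big\},\qquad H_i=\max_{0\le\alpha\le1}h_i(\alpha). \tag{3}$$

By the minimax theorem, a computable convex combination of $\boldsymbol x_1,\dots,\boldsymbol x_i$ has error at most $H_i$ (Fábián (2000), Section 3.2). Since $h_i$ is concave and $h_i(0)\ge0$, the part of $[0,1]$ on which $h_i\ge0$ is an interval $[0,\bar\alpha_i]$.

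#### 2.1.1 The Framework of the Method

*Initialization.* Choose $\epsilon>0$, $\ 0<\lambda,\mu<1$, $\ \gamma\ge0$, $\ \delta_1\ge0$, and $\boldsymbol x_1\in X$. Repeat the following steps for $i=1,2,\dots$

*Update bundle.* Call the oracle at $\boldsymbol x_i$ with accuracy $\delta_i$. Determine $F_i$, $h_i$ and $H_i$. Stop if $H_i<\epsilon$.

*Tune dual variable.* Select $\alpha_i\in[0,\bar\alpha_i]$, and put $\Delta_i=h_i(\alpha_i)$.

*Find new iterate.* Put $\delta_{i+1}=\gamma\Delta_i$. Obtain $\boldsymbol x_{i+1}$ as the Euclidean projection of $\boldsymbol x_i$ onto

$$X_i=\{\boldsymbol x\in X\mid \alpha_i(f_i(\boldsymbol x)-F_i)+(1-\alpha_i)g_i(\boldsymbol x)\le\lambda\Delta_i\}.$$

The *exact* method has $\gamma=\delta_1=0$. Fábián's *inexact* method has $\delta_1>0$ and $0<\gamma<(1-\lambda)^2$.

A rule for selecting $\alpha_i$ will be called *central* if

$$\frac\mu2\,\bar\alpha_i\le\alpha_i\le\Big(1-\frac\mu2\Big)\bar\alpha_i. \tag{4}$$

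By concavity, (4) implies $\Delta_i\ge\frac\mu2H_i$. The published method uses the *bisection rule*: keep $\alpha_i=\alpha_{i-1}$ if $i>1$ and this value satisfies (4), and otherwise take $\alpha_i=\bar\alpha_i/2$.

### 2.2 Description of the Example

The iterates will cross $K$ cubes, one after the other. Inside a cube they advance by one coordinate per step, as in the classical construction of Nemirovsky and Yudin. In the $k$th cube they are attracted by a point $\boldsymbol u_k$ that appears to be optimal. When the cube has been crossed, $\boldsymbol u_k$ is found infeasible, and $F_i$ grows by a constant factor. The starting point has a low objective value and is only slightly infeasible. It keeps $H_i$ constant during the whole process.

Fix $0<\lambda<1$, a number $Q\ge2$, integers $K\ge1$ and $R\ge4Q^{K-1}$, and a number $\omega$ with

$$0\le\omega-1\le\tfrac13(1-\lambda)\,\omega. \tag{5}$$

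For exact data we shall take $\omega=1$. In any case, (5) gives $\lambda\omega\le1\le\omega\le\frac32$. Put

$$N=R^2,\qquad B=\frac{1+2\lambda}{1-\lambda},\qquad \Phi_k=4Q^{k-1}\quad(1\le k\le K).$$

**The polyhedron.** There are $K$ blocks of coordinates, the $k$th being $(p_k,q_k,y_{k1},\dots,y_{kN})$. We define a cube $C_k$ and a point $\boldsymbol u_k$, both zero outside the $k$th block:

$$C_k:\ \ p_k=R,\ \ q_k=0,\ \ 0\le y_{k\nu}\le1;\qquad\quad \boldsymbol u_k:\ \ p_k=q_k=BR,\ \ y_{k\nu}=B\qquad(1\le\nu\le N).$$

The origin, the points of the cubes, and the points $\boldsymbol u_k$ will be called *generators*. Let $X$ be their convex hull.

**The functions.** The affine function

$$1+\sum_{m=1}^K\Big(\beta_m\frac{p_m-q_m}{R}+\tau_m\frac{q_m}{BR}\Big) \tag{6}$$

equals $1$ at the origin, $1+\beta_m$ on $C_m$, and $1+\tau_m$ at $\boldsymbol u_m$. Let $f$ and $\zeta_{k0}$ $(1\le k\le K)$ be the functions of this form that have the following values.

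| | at $\boldsymbol 0$ | on $C_m$ | at $\boldsymbol u_m$ |
|---|---|---|---|
| $f$ | $1$ | $\lambda\omega+(1-\lambda)\Phi_m$ | $\Phi_m$ |
| $\zeta_{k0}$, if $m<k$ | $1$ | $\omega$ | $3\omega$ |
| $\zeta_{k0}$, if $m\ge k$ | $1$ | $\lambda\omega$ | $0$ |

Note that $f\ge\omega$ at every generator other than the origin. For $1\le\nu\le N$, let

$$\zeta_{k\nu}=\zeta_{k0}+(1-\lambda)\,\omega\,\Big(\frac{p_k}{R}-y_{k\nu}\Big). \tag{7}$$

The last bracket equals $1-y_{k\nu}$ on $C_k$ and vanishes at all other generators. We order the functions $\zeta_{k\nu}$ $(1\le k\le K,\ 0\le\nu\le N)$ lexicographically, and let $g$ be their maximum. Then (1) is a linear program. The *standard oracle* returns $f$ and the first $\zeta_{k\nu}$ that attains the maximum at the given point.

**The path.** For $0\le\nu\le N$, let $\boldsymbol w_{k\nu}$ be the vertex of $C_k$ whose first $\nu$ $y$-coordinates are $1$, the others being $0$. The *path* is the sequence

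$$\boldsymbol 0,\ \ \boldsymbol w_{10},\dots,\boldsymbol w_{1N},\ \ \boldsymbol w_{20},\dots,\boldsymbol w_{2N},\ \ \dots,\ \ \boldsymbol w_{KN}.$$

We denote the predecessor of $\boldsymbol w_{k\nu}$ on the path by $\boldsymbol w_{k\nu}^-$.

#### 2.2.1 Lower Bound Proofs.

**Proposition 1** *The example has the following properties.*

*(a) The diameter of $X$ is at most $D_0=3\sqrt6\,R/(1-\lambda)$. The gradients of $f$ and $\zeta_{k0}$ have norm at most $2(1-\lambda)$. Those of all $\zeta_{k\nu}$ have norm at most $\Lambda_0=4(1-\lambda)$. In particular, $\Lambda_0D_0<30R$.*

*(b) On $X$ we have $\zeta_{k\nu}\ge0$, with equality exactly on $Z_k=\mathrm{Conv}(\boldsymbol u_k,\dots,\boldsymbol u_K)$. Moreover, $f+\Phi_k\zeta_{k0}\ge\Phi_k$ on $X$. Hence $F=\Phi_K$, and $\Phi_K$ is a multiplier bound.*

*(c) At $\boldsymbol w_{k\nu}$, the functions $\zeta_{10},\dots,\zeta_{k\nu}$ all equal $\lambda\omega$. At $\boldsymbol w^-_{k\nu}$, the standard oracle returns $\zeta_{k\nu}$. We have $g(\boldsymbol 0)=1$, and $g=\omega$ at the other points of the path except the last one.*

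*(d) We have $g\ge1$ on the convex hull of all points of the path except the last one.*

**Proof.** (a) The generators have non-negative coordinates and squared norm at most $3B^2R^2$. So their distances are at most $\sqrt6BR$, and $B\le3/(1-\lambda)$.

The gradient of (6) has the squared norm $R^{-2}\sum_m\big(\beta_m^2+(\tau_m/B-\beta_m)^2\big)$, and $1/B\le1-\lambda$. For $f$, both $\beta_m$ and $\tau_m/B$ lie in $[0,(1-\lambda)\Phi_m]$. Since $\sum_m\Phi_m^2\le\frac43R^2$, the squared norm is at most $\frac83(1-\lambda)^2$.

For $\zeta_{k0}$, we have $|\beta_m|\le(1-\lambda)\omega$ and $|\tau_m|/B\le3(1-\lambda)\omega$. Since $R^2\ge16K$, the squared norm is at most $\frac{17}{16}\omega^2(1-\lambda)^2<4(1-\lambda)^2$. The same bound holds for the term added in (7), because $R\ge4$.

(b) The function $\zeta_{k\nu}$ vanishes at $\boldsymbol u_k,\dots,\boldsymbol u_K$ and is positive at all other generators. The inequality for $f+\Phi_k\zeta_{k0}$ holds at every generator, as the table shows. The only feasible point is $\boldsymbol u_K$.

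(c) All the functions $\zeta_{k\nu}$ equal $1$ at the origin and are at most $\omega$ on the cubes. By the table and (7), those up to $\zeta_{k\nu}$ equal $\lambda\omega$ at $\boldsymbol w_{k\nu}$. The next one, if there is one, equals $\omega$ there.

(d) The affine function $\zeta_{KN}$ is at least $1$ at each of these points. □

The next proposition is the key step. It shows that the same path arises for a whole range of dual variables.

**Proposition 2** *Let $1\le k\le K$ and $0\le\nu\le N$. Assume that $\alpha$ and $\Delta=\omega-\alpha\Phi_k$ satisfy*

$$\frac{\omega}{Q\Phi_k}\le\alpha<\frac{\omega}{\Phi_k},\qquad\omega-1\le\tfrac23(1-\lambda)\Delta. \tag{8}$$

*If $\boldsymbol x\in X$ and $\alpha(f(\boldsymbol x)-\Phi_k)+(1-\alpha)\zeta_{k\nu}(\boldsymbol x)\le\lambda\Delta$, then*

$$(\boldsymbol w^-_{k\nu}-\boldsymbol w_{k\nu})^T(\boldsymbol x-\boldsymbol w_{k\nu})\le0 .$$

**Proof.** Introduce the affine functions

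$$E=\alpha f+(1-\alpha)\zeta_{k\nu},\qquad S=1+\frac{E-\omega}{(1-\lambda)\Delta}.$$

The assumption on $\boldsymbol x$ says that $S(\boldsymbol x)\le0$. The scalar product in the conclusion is a positive multiple of

$$T(\boldsymbol x)=\begin{cases}1-y_{k\nu},&\text{if }\nu\ge1,\\[2pt] 1-p_k/R+(\boldsymbol w^-_{k0})^T\boldsymbol x/R^2,&\text{if }\nu=0.\end{cases}$$

It therefore suffices to verify $T\le3S$ at every generator. We use the inequality $(1-\alpha)\omega\ge\Delta>0$, which follows from $\Phi_k\ge\omega$ and (8).

- At the origin, $T=1$ and $E=1$. The second part of (8) gives $S\ge\frac13$.
- For $m>k$, we have $T=1$ on $C_m$ and at $\boldsymbol u_m$. By (8), $E(\boldsymbol u_m)=\alpha\Phi_m\ge\omega$. On $C_m$, $E=\lambda\omega+(1-\lambda)\alpha\Phi_m\ge\omega$. In both cases $S\ge1$.
- On $C_m$ with $m<k$, we have $T\le3$ and $E\ge\omega$, so $S\ge1$.
- At $\boldsymbol u_m$ with $m<k$, we have $T\le1+2B\le1+6/(1-\lambda)$. Also $E\ge\omega+2(1-\alpha)\omega\ge\omega+2\Delta$, so $S\ge1+2/(1-\lambda)$.
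- On $C_k$, if $\nu=0$, then $S=T=0$. If $\nu\ge1$, then $S=(1-\alpha)\omega(1-y_{k\nu})/\Delta\ge T\ge0$.
- At $\boldsymbol u_k$, we have $E=\omega-\Delta$. Hence $S=-\lambda/(1-\lambda)$ and $T=1-B=3S$. □

To prepare for inexact data, we allow the method to spend some iterations at the origin.

**Corollary 3** *Let $\boldsymbol x_1=\dots=\boldsymbol x_{i_0}=\boldsymbol 0$. Assume that $z_j\le\zeta_{10}$ on $X$ for $j<i_0$, and that the standard oracle is used from iteration $i_0$ on. Assume further that $a_{i_0j}=b_{i_0j}$ for $j\le i_0$, and that the smallest of these numbers is $\omega$.*

*If $\boldsymbol x_{i_0},\dots,\boldsymbol x_i$ are the points of the path up to $\boldsymbol w^-_{k\nu}$, then*

$$F_i=\Phi_k,\qquad h_i(\alpha)=\omega-\alpha\Phi_k,\qquad H_i=\omega,\qquad\bar\alpha_i=\omega/\Phi_k. \tag{9}$$

*If, moreover, $\alpha_i$ satisfies (8), then $\boldsymbol x_{i+1}=\boldsymbol w_{k\nu}$.*

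**Proof.** By Proposition 1(c), we have $f_i=f$ and $g_i=\max(\zeta_{10},\dots,\zeta_{k\nu})$ on $X$. The zero set of $g_i$ is $Z_k$, hence $F_i=\Phi_k$.

From iteration $i_0$ on, the models are exact at the origin, so the estimates belonging to the origin no longer change. At the later iterates, $f\ge\omega$ and $g=\omega$. By (2), their estimates are at least $\omega$. This proves (9).

Proposition 1(c) and the table show that $\boldsymbol w_{k\nu}$ satisfies the inequality defining $X_i$ with equality. Since $g_i\ge\zeta_{k\nu}$, Proposition 2 applies to every $\boldsymbol x\in X_i$. Its conclusion characterizes $\boldsymbol w_{k\nu}$ as the projection of $\boldsymbol w^-_{k\nu}$ onto $X_i$. □

Let us say that a run is *unfinished at iteration $i$* if $H_i>\epsilon$ and every convex combination of $\boldsymbol x_1,\dots,\boldsymbol x_i$ has error greater than $\epsilon$. A better stopping test cannot help such a run. Put $c_0=4\cdot10^{-6}$.

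**Theorem 4** *Let $0<\lambda<1$, $\ 0<\kappa\le\frac12$ and $4\le Y\le\infty$. Let $\Lambda,D,\epsilon$ be such that $V\ge480$. There are a linear program (1) with multiplier bound $Y$, a starting point, and an exact oracle with the following property. Every run of the exact method in which*

$$\kappa\,\bar\alpha_i\le\alpha_i<\bar\alpha_i\qquad(i=1,2,\dots)$$

*is unfinished at all iterations*

$$i\le c_0\,V^2\,\frac{\ln M}{\ln(1/\kappa)}.$$

*Every central rule is covered by $\kappa=\mu/2$. For the bisection rule, the conclusion holds with $\kappa=\frac12$, whatever the value of $\mu$.*

**Proof.** Take $\omega=1$, $\ Q=1/\kappa$ and $R=\lfloor V/120\rfloor$. Then $R\ge4$ and $R\ge V/150$. Let $K$ be the largest integer with $4Q^{K-1}\le\min(Y,R)$. By Proposition 1(b), $Y$ is a multiplier bound. We have

$$M\le150\min(Y,R)<600\,Q^K\le Q^{11K},$$

and consequently

$$K(N+1)\ \ge\ \frac{V^2\ln M}{11\cdot150^2\,\ln Q}\ \ge\ c_0V^2\frac{\ln M}{\ln Q}. \tag{10}$$

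The method is unaffected by a change in the unit of length, or in the common unit of $f,g,\epsilon,\delta_1$. So are $V$ and $Y$. Choose the units so that $\frac14\le\epsilon\le\frac12$ and $\Lambda=\Lambda_0$. Then $\Lambda D=V\epsilon\ge30R$, hence $D\ge D_0$, and the example meets the prescribed bounds.

Start at the origin and use the standard oracle. Corollary 3 applies with $i_0=1$. In view of (9), the assumption on $\alpha_i$ is precisely (8). By induction, the method follows the path. At each of the first $K(N+1)$ iterations we have $H_i=1>\epsilon$, and Proposition 1(d) shows that the run is unfinished.

Finally, consider the bisection rule with $Q=2$. While $k$ is unchanged, so are $h_i$ and $\alpha_i$. When $k$ increases, the old midpoint becomes the new endpoint $\bar\alpha_i$, and is rejected. Hence $\alpha_i=\bar\alpha_i/2$ along the whole path. □

**Remark 5** *The example has no strictly feasible point, but this is not the cause of the slow convergence. Add a coordinate $\xi\in[0,1]$. Add $(1-\lambda)\xi$ to $f$, and subtract $(1-\lambda)\xi/(Q\Phi_K)$ from each $\zeta_{k\nu}$. Then $(\boldsymbol u_K,1)$ satisfies all the constraints $\zeta_{k\nu}\le0$ strictly.*

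*By Proposition 1(b), the bounds $F_i$ do not change. Since $\alpha\ge1/(Q\Phi_K)$ in (8), the function $E$ is non-decreasing in $\xi$, so Proposition 2 remains valid. The exact method thus follows the same path, with $\xi=0$. The Lipschitz constant and the diameter grow by bounded factors, and $Q\Phi_K$ is a multiplier bound.*

### 2.3 Handling Inexact Data

An exact answer is admissible at any accuracy. However, the inexact method adds $\delta_j$ to its estimates, and $\delta_1$ may be large. We therefore let the oracle hold the method at the origin until the requested accuracy has become small.

**Theorem 6** *Let $\Lambda,D,\epsilon,Y$ be as in Theorem 4. Let $0<\lambda,\mu<1$, $\ 0<\gamma<(1-\lambda)^2$ and $\delta_1>0$. Consider the inexact method with the bisection rule, using either updated or frozen estimates. There are a linear program (1) with multiplier bound $Y$, a starting point, and an admissible oracle such that the run is unfinished at all iterations*

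$$i\le\frac{c_0}{\ln3}\,V^2\ln M .$$

*Moreover, at least this many oracle calls request an accuracy $\delta_i\le4\gamma\epsilon$.*

**Proof.** Take $Q=3$, and choose $R$ and $K$ as in the proof of Theorem 4. The value of $\omega$ will be fixed below.

Choose the unit of function values so that $\epsilon=\frac14$. Let $\delta^\circ=\gamma^{r-1}\delta_1$ be the first term of the sequence $\delta_1,\gamma\delta_1,\gamma^2\delta_1,\dots$ that is smaller than $1$. If $\frac13(1-\lambda)<\delta^\circ<\frac12(1-\lambda)$, then halve the unit. This doubles $\epsilon$ and $\delta^\circ$, and leaves $r$ unchanged. We now have $\frac14\le\epsilon\le\frac12$, and one of the following cases holds:

$$\text{(A)}\quad\delta^\circ\le\tfrac13(1-\lambda),\qquad\qquad\text{(B)}\quad\tfrac12(1-\lambda)\le\delta^\circ<1 .$$

Choose the unit of length so that $\Lambda=\Lambda_0$, and start at the origin.

*The iterations at the origin.* For $i<r$, the oracle returns $l_i=z_i=0$. This is admissible, since $f,g\ge0$ on $X$ and $f(\boldsymbol 0)=g(\boldsymbol 0)=1\le\delta_i$. We get $F_i=0$, $\ h_i\equiv\delta_i$, $\ \alpha_i=\frac12$ and $X_i=X$. So the method stays at the origin, $\delta_{i+1}=\gamma\delta_i$, and eventually $\delta_r=\delta^\circ$.

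In case (A), put $i_0=r$. In case (B), put $i_0=r+1$, and let the oracle return

$$l_r=f-\delta^\circ\zeta_{10},\qquad z_r=(1-\delta^\circ)\zeta_{10}.$$

These are admissible by Proposition 1(a) and (b). The zero set of $g_r$ is $Z_1$, and $f_r=f$ there, hence $F_r=4$. We have $a_{rj}=b_{rj}\ge1$ for all $j\le r$, with equality for $j=r$. Therefore $h_r(\alpha)=1-4\alpha$, $\ \alpha_r=\frac18$ and $\Delta_r=\frac12$. The origin belongs to $X_r$, because $\frac12-\delta^\circ\le\frac\lambda2$. Thus $\boldsymbol x_{i_0}=\boldsymbol 0$ and $\delta_{i_0}=\gamma/2$.

*The choice of $\omega$.* From iteration $i_0$ on, use the standard oracle. For $j\le i_0$ we have $a_{i_0j}=b_{i_0j}\ge1$, and these numbers do not depend on $\omega$. Define $\omega$ as the smallest of them. Then $1\le\omega\le1+\delta_{i_0}$. In case (A), condition (5) is immediate. In case (B), it follows from

$$\frac{\omega-1}{\omega}\le\frac{\gamma}{2+\gamma}\le\frac{(1-\lambda)^2}{2+(1-\lambda)^2}\le\frac{1-\lambda}{3}.$$

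The assumptions of Corollary 3 are now satisfied.

*The iterations along the path.* We show by induction that the method follows the path, with

$$\tfrac13\bar\alpha_i\le\alpha_i\le\tfrac12\bar\alpha_i. \tag{11}$$

By (9), inequality (11) gives $\frac12\omega\le\Delta_i\le\frac23\omega$. Together with (5), this yields (8), so the next iterate is the next point of the path.

At iteration $i_0$ we have $\bar\alpha_{i_0}=\omega/4<\frac12$. Hence $\alpha_{i_0}$ is either the midpoint $\omega/8$ or the retained value $\frac18$. Both satisfy (11). While $k$ is unchanged, $\alpha_i$ is retained. When $k$ increases, $\bar\alpha_i$ is divided by $3$. The previous dual variable is then at least $\bar\alpha_i$, and it is replaced by the midpoint. This completes the induction.

We have $H_i\ge1>\epsilon$ for all $i<i_0+K(N+1)$. The first claim follows from Proposition 1(d) and (10). Each of the $K(N+1)$ calls following iteration $i_0$ requests $\delta_i\le\frac23\gamma\omega\le\gamma\le4\gamma\epsilon$. □

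## 3 Tuning the Dual Variable

In this section we assume $V\ge1$ and

$$\sigma=1-\lambda-\gamma>0 .$$

This includes exact data and the range $\gamma<(1-\lambda)^2$. The weaker restriction $\gamma<1-\lambda$ has a precedent in the partially inexact method of Wolf et al. (2014). We shall use the bound $H_1\le\Lambda D+\delta_1$, which follows from $l_1(\boldsymbol x_1)-F_1\le\Lambda D$ and $g(\boldsymbol x_1)\le\Lambda D$.

Section 3.1 shows that the lower bounds have the right order. Section 3.2 removes the logarithm. Both rest on the following form of the attracting-point argument of Lemaréchal, Nemirovskii, and Nesterov, in which the dual variable may change at every step.

**Proposition 7** *Let $t<s$, and suppose that the method does not stop at or before iteration $s$. Assume that for some $\Delta>0$ we have*

$$\Delta_i\ge\Delta\quad\text{and}\quad\alpha_i(F_s-F_i)\le\lambda\Delta_i\qquad(t<i\le s).$$

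*Then*

$$s-t\le\Big(\frac{\Lambda D}{\sigma\Delta}\Big)^2+\frac{2\Delta_t}{\sigma\Delta}.$$

**Proof.** Take $\boldsymbol u\in X$ with $f_s(\boldsymbol u)=F_s$ and $g_s(\boldsymbol u)=0$. By the assumption, $\boldsymbol u\in X_i$ for $t<i\le s$. With $d_i=\|\boldsymbol x_{i+1}-\boldsymbol x_i\|$, the projection inequality gives

$$\|\boldsymbol x_{i+1}-\boldsymbol u\|^2\le\|\boldsymbol x_i-\boldsymbol u\|^2-d_i^2 .$$

Hence $\sum_{t<i\le s}d_i^2\le D^2$.

The function $e_i=\alpha_i(f_i-F_i)+(1-\alpha_i)g_i$ is $\Lambda$-Lipschitz, and $e_i(\boldsymbol x_{i+1})\le\lambda\Delta_i$. Taking $j=i$ in (3), we get

$$\Delta_i\le e_i(\boldsymbol x_i)+\delta_i\le\lambda\Delta_i+\Lambda d_i+\gamma\Delta_{i-1}.$$

Sum this over $t<i\le s$, and put $m=s-t$. By the Cauchy–Schwarz inequality,

$$\sigma m\Delta\le\Lambda D\sqrt m+\gamma\Delta_t .$$

Divide by $\sigma\Delta$, and use $\gamma<1$ and $A\sqrt m\le\frac12(A^2+m)$ with $A=\Lambda D/(\sigma\Delta)$. □

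### 3.1 Convergence Proof for Central Rules

Fábián's proof uses $h_1\ge h_2\ge\dots$. With updated estimates this is not guaranteed, since a later cut may raise $f_i(\boldsymbol x_j)$. The following proof does not need monotonicity, and it takes the multiplier bound into account.

**Theorem 8** *Let the problem have multiplier bound $Y\le\infty$. With any central rule, and with either kind of estimates, the method stops within*

$$c(\lambda,\mu,\gamma)\Big(V^2\ln(2+M)+\ln\Big(1+\frac{\delta_1}{\epsilon}\Big)\Big)$$

*iterations. The factor $c(\lambda,\mu,\gamma)$ is determined by the three parameters alone.*

**Proof.** We count the iterations at which the method does not stop, so $H_i\ge\epsilon$ throughout.

*Near-monotonicity.* Let $j\le t\le s$. By (2), we have $a_{sj}\le a_{tj}+\delta_j$, $\ b_{sj}\le b_{tj}+\delta_j$, and $\delta_j\le b_{tj}$. Substituting in (3), we obtain

$$h_s(\alpha)\le2h_t(\alpha/2)-\alpha(F_s-F_t).$$

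Maximizing over $\alpha$, and separately taking $\alpha=\bar\alpha_s$, we find

$$H_s\le2H_t,\qquad\bar\alpha_s\le2\bar\alpha_t,\qquad\bar\alpha_s(F_s-F_t)\le2H_t. \tag{12}$$

*The interval is never short.* Suppose that $\bar\alpha_i<1$. Then one of the affine functions in (3), say the $j$th, is decreasing and vanishes at $\bar\alpha_i$. Its maximum over $[0,1]$ is $b_{ij}$, hence $b_{ij}\ge H_i\ge\epsilon$. We have $F_i-a_{ij}\le F-f(\boldsymbol x_j)$. The latter is at most $\Lambda D\le Vb_{ij}$, and for finite $Y$ it is also at most $Yg(\boldsymbol x_j)\le Yb_{ij}$. Therefore

$$\bar\alpha_i=\frac{b_{ij}}{b_{ij}+F_i-a_{ij}}\ge\frac1{1+M}.$$

The bound $\bar\alpha_i\ge1/(1+M)$ also holds if $\bar\alpha_i=1$.

*Grouping the iterations.* Round $\min_{j\le i}H_j$ down to a number $\hat H_i$ of the form $2^m\epsilon$, with an integer $m\ge0$. Likewise, round $\min_{j\le i}\bar\alpha_j$ down to a number $\hat\alpha_i$ of the form $2^m/(1+M)$. Both $\hat H_i$ and $\hat\alpha_i$ are non-increasing, and (12) gives

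$$\hat H_i\le H_i<4\hat H_i,\qquad\hat\alpha_i\le\bar\alpha_i<4\hat\alpha_i .$$

Consider a maximal sequence of iterations with a common pair $(\hat H,\hat\alpha)$. Within it,

$$\frac\mu2\hat H\le\Delta_i\le4\hat H,\qquad\frac{\lambda\Delta_i}{\alpha_i}\ge\frac{\lambda\mu\hat H}{8\hat\alpha}.$$

By (12), the total growth of $F_i$ in the sequence is at most $8\hat H/\hat\alpha$. Hence the sequence can be cut into at most $1+64/(\lambda\mu)$ pieces, in each of which $F_i$ grows by at most $\lambda\mu\hat H/(8\hat\alpha)$. Proposition 7 applies to each piece, with $\Delta=\mu\hat H/2$. So the length of the sequence is at most $c'\big((\Lambda D/\hat H)^2+1\big)$, where $c'$ depends only on $\lambda,\mu,\gamma$.

For each value of $\hat H$, take the first sequence having that value. The total length of these sequences is at most

$$c'\Big(\tfrac43V^2+1+\log_2\big(V+\delta_1/\epsilon\big)\Big).$$

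Every other sequence begins with a decrease of $\hat\alpha$. There are at most $\log_2(1+M)$ of them, each of length at most $2c'V^2$. Adding up proves the theorem. □

For fixed parameters and $\delta_1\le\Lambda D$, this bound has the same order $V^2\ln M$ as the lower bounds of Theorems 4 and 6.

### 3.2 Description of the Least-Weight Rule

By Theorem 4, a rule with $\alpha_i<\bar\alpha_i$ can avoid the logarithm only if it sometimes makes $\alpha_i/\bar\alpha_i$ as small as a negative power of $M$. We therefore give the objective as little weight as possible, while keeping $h_i(\alpha_i)$ comparable to $H_i$.

Use the framework of Section 2.1.1 with frozen estimates, and with the following step.

*Tune dual variable.* Let

$$\alpha_i=\min\{\alpha\in[0,1]\mid h_i(\alpha)\ge\mu H_i\}. \tag{13}$$

Like $\bar\alpha_i$, this is an endpoint of a level interval of $h_i$. The linear and quadratic subproblems keep their form. The tolerance $\epsilon$ is used only in the stopping test, and the values of $\Lambda$, $D$ and $Y$ are not needed.

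#### 3.2.1 Convergence Proofs.

Since the estimates are frozen, we have

$$h_s(\alpha)\le h_i(\alpha)-\alpha(F_s-F_i)\qquad(i\le s). \tag{14}$$

In particular, $h_i$ and $H_i$ are non-increasing in $i$. In the example, the attracting point was replaced many times while $H_i$ stood still. Rule (13) excludes this. Put $\theta=\max(\mu,1-\lambda)<1$.

**Proposition 9** *Let $i\le s$. If $\alpha_i(F_s-F_i)>\lambda\Delta_i$, then $H_s\le\theta H_i$.*

**Proof.** The assumption implies $\alpha_i>0$. By (13) and continuity, $h_i\le\mu H_i$ on $[0,\alpha_i]$. Hence $h_s\le\mu H_i$ on this interval.

Let $\alpha>\alpha_i$. Concavity and $h_i(0)\ge0$ give $h_i(\alpha)\le\alpha\Delta_i/\alpha_i$. It follows that

$$\alpha(F_s-F_i)>\lambda\alpha\Delta_i/\alpha_i\ge\lambda h_i(\alpha).$$

By (14), we get $h_s(\alpha)\le(1-\lambda)h_i(\alpha)\le(1-\lambda)H_i$. □

**Theorem 10** *Let $V\ge1$, $\ 0<\lambda,\mu<1$ and $0\le\gamma<1-\lambda$. With frozen estimates and rule (13), the method stops within*

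$$c(\lambda,\mu,\gamma)\Big(V^2+\ln\Big(1+\frac{\delta_1}{\epsilon}\Big)\Big)$$

*iterations, on every consistent problem (1) and for every admissible oracle. The factor $c(\lambda,\mu,\gamma)$ is determined by the three parameters alone.*

**Proof.** Starting from the first iteration, divide the non-stopping iterations into maximal sequences $t,\dots,s$ with $H_s>\theta H_t$. Within such a sequence, $H_s>\theta H_i$ for every $i$. By Proposition 9, we have $\alpha_i(F_s-F_i)\le\lambda\Delta_i$. Moreover, $\Delta_i\ge\mu\theta H_t$ and $\Delta_t\le H_t$. By Proposition 7, the sequence is finite, and its length is at most

$$\Big(\frac{\Lambda D}{\sigma\mu\theta H_t}\Big)^2+\frac{3}{\sigma\mu\theta}.$$

The starting values $H_t$ lie between $\epsilon$ and $\Lambda D+\delta_1$, and each is at most $\theta$ times the previous one. The number of non-stopping iterations is therefore at most

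$$\frac{V^2}{\sigma^2\mu^2\theta^2(1-\theta^2)}+\frac{3}{\sigma\mu\theta}\Big(1+\frac{\ln(V+\delta_1/\epsilon)}{\ln(1/\theta)}\Big).\qquad\square$$

**Remark 11** *Under rule (13), we have $\Delta_i=\max(h_i(0),\mu H_i)$. Hence the accuracies $\delta_2,\delta_3,\dots$ are non-increasing, and they never fall below $\gamma\mu\epsilon$. The fluctuation noted in Remark 12 of Fábián (2000) disappears.*

**Remark 12** *The condition $\gamma<1-\lambda$ in Theorem 10 cannot be relaxed. Let $X=[0,1]$, $\ f=0$, $\ g(x)=\lambda\delta_1x/(1-\lambda)$, $\ x_1=1$ and $\epsilon\le\delta_1$, and let the oracle answer exactly. Then $\alpha_1=0$, $\ \Delta_1=\delta_1/(1-\lambda)$ and $x_1\in X_1$. If $\gamma\ge1-\lambda$, then $\delta_2\ge\delta_1$, and the same iteration is repeated forever.*

## 4 Summary and Conclusions

The order $V^2\ln V$ in the efficiency estimates of the exact and inexact Constrained Level Methods cannot be improved. It is attained on linear programs, and the constant in the lower bound does not depend on the parameters of the method. If a multiplier bound $Y\ge4$ is available, the correct factor is $\ln\min(Y,V)$.

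With inexact data, the additional iterations are of the expensive kind: they request accuracies of order $\gamma\epsilon$.

The least-weight rule, used with frozen estimates and $\delta_1\le\Lambda D$, needs only $O(V^2)$ iterations. In high dimension, this is the best possible order for a deterministic first-order method. The rule retains the bundle, the computable error bound and the gradual increase of accuracy.

These are worst-case results. The dimension of our examples grows with $V$, and we make no claim about the order in fixed dimension, or about the relative speed of the two rules on practical problems.

## References

[1] van Ackooij, W. and W. de Oliveira. (2014). Level Bundle Methods for Constrained Convex Optimization with Various Oracles. *Computational Optimization and Applications* **57**, 555-597.

[2] Bayandina, A., P. Dvurechensky, A. Gasnikov, F. Stonyakin, and A. Titov. (2018). Mirror Descent and Convex Optimization Problems with Non-smooth Inequality Constraints. In *Large-Scale and Distributed Optimization*, P. Giselsson and A. Rantzer (eds.). Springer, Cham.

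[3] Deng, Q., G. Lan, and Z. Lin. (2026). Uniformly Optimal and Parameter-free First-order Methods for Convex and Function-constrained Optimization. arXiv:2412.06319, version of April 2026.

[4] Fábián, C.I. (2000). Bundle-type Methods for Inexact Data. *Central European Journal of Operations Research* **8**, 35-55.

[5] Fábián, C.I. (2012). Computational Aspects of Risk-averse Optimisation in Two-stage Stochastic Models. *Optimization Online*, August 2012.

[6] Fábián, C.I. and Z. Szőke. (2007). Solving Two-stage Stochastic Programming Problems with Level Decomposition. *Computational Management Science* **4**, 313-353.

[7] Lemaréchal, C., A. Nemirovskii, and Yu. Nesterov. (1995). New Variants of Bundle Methods. *Mathematical Programming* **69**, 111-147.

[8] Nemirovsky, A. and D. Yudin. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

[9] de Oliveira, W. and C. Sagastizábal. (2014). Level Bundle Methods for Oracles with On-demand Accuracy. *Optimization Methods and Software* **29**, 1180-1209.

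[10] Polyak, B.T. (1967). A General Method of Solving Extremum Problems. *Soviet Mathematics Doklady* **8**, 593-597.

[11] Wolf, C., C.I. Fábián, A. Koberstein, and L. Suhl. (2014). Applying Oracles of On-demand Accuracy in Two-stage Stochastic Programming – a Computational Study. *European Journal of Operational Research* **239**, 437-448.
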